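# A lower bound for conjugate duality without constraint qualification in composed convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a relative interior constraint qualification, the conjugate of a composed convex function $f\circ F$ on $\mathbb R^n$ is an attained minimum built from conjugates of the data. We ask whether a longer formula can replace the qualification. We admit finitely many multipliers and affine substitutions, the data and their conjugates, linear matrix inequalities of any order, and auxiliary convex sets that are semialgebraic or definable in an o-minimal structure. For $n=11$ and every $n\ge207$ we construct a closed semialgebraic convex $f$ and an affine $F$ for which every such formula with attained minimum needs an auxiliary set of dimension at least $n+1$. This bound is optimal. If attainment is not required, dimension $n$ is still needed for $n=12$ and every $n\ge208$. We also obtain a closed convex semialgebraic cone in $\mathbb R^{14}$ that admits no exact dual of Ramana's type over the cone, its dual cone and the semidefinite cones.

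**Keywords.** Conjugate functions, composed convex optimization problems, constraint qualifications, exact duals, lifted representations

**AMS subject classification.** 49N15, 90C46, 90C22, 14P10

## 1 Introduction

A calculus rule for conjugate functions is useful because it reduces a new function to functions that are already understood. Let $K\subseteq\mathbb R^k$ be a closed convex cone, $E\subseteq\mathbb R^n$ a convex set, $F:E\to\mathbb R^k$ a $K$-convex function and $f$ a proper $K$-increasing convex function. Boţ, Grad and Wanka [4] proved that

$$(f\circ F)^*_E(p)=\min_{\beta\in K^*}\big\{f^*(\beta)+(\beta^TF)^*_X(p)\big\},\qquad X=\{x\in E:F(x)\in\operatorname{dom}f\},\tag{1}$$

under the constraint qualification

$$(CQ)\qquad \operatorname{ri}\big(F(X)+K\big)\cap\operatorname{ri}(\operatorname{dom}f)\neq\emptyset .$$

Later work has varied the hypotheses while keeping the shape of the formula. For lower semicontinuous data, its version with $E$ in place of $X$ is characterized by a closedness condition [5]. The monotonicity and cone convexity assumptions are relaxed in [6] and [20].

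Another way to improve (1) is to drop $(CQ)$ and accept a longer formula. This succeeds in semidefinite programming, where Ramana's dual [14] uses more multipliers and needs no qualification. It also succeeds in second-order cone programming [11]. Exact duals are known for general data, too, but they introduce new convex objects: duals of faces [3], cones of tangent directions in the case of nice cones [13], facial reduction cones [12], or conjugates of restricted functions [19].

We show that new objects are unavoidable and determine how large they have to be. We consider formulae with finitely many multipliers and constraints, each requiring an affine function of $p$ and the multipliers to lie in a convex set. Sets describing the data and their conjugates may be used freely, and so may all semidefinite cones. The remaining, auxiliary sets must be definable in an o-minimal structure, for instance semialgebraic.

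For $n=11$ and all $n\ge207$ we give closed semialgebraic data for which a formula with attained minimum needs an auxiliary set of dimension at least $n+1$. No larger bound is possible, since the epigraph of $(f\circ F)^*_E$ can itself be taken as the auxiliary set. For $n=12$ and $n\ge208$, dimension $n$ is needed even without attainment. For $n=14$ and $n\ge 210$ we also show that the set $X$ in (1) can be indispensable when $(CQ)$ holds.

The proofs rest on a new obstruction to lifted representations. Scheiderer [18] found convex semialgebraic sets with no representation by linear matrix inequalities. Averkov [1] and Saunderson [16] excluded representations by products of small cones. Our obstruction handles matrix inequalities of unbounded order together with all definable convex sets of smaller dimension than the target, and it distinguishes a convex body from its polar. From [18] we take the use of shrinking translates of a nonnegative polynomial at a generic point and of matrix square roots (see also the analytic treatment in [9]). From Bodirsky, Kummer and Thom [2] we take the idea of a linear operation that preserves the constraints but not the target.

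Section 2 develops the obstruction. Section 3 applies it to a cone constrained problem and Section 4 to the conjugate of a composition. Some conclusions follow in Section 5.

## 2 Convex sets that are stable under signed averages

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $d(x,S)$ for the distance to a set $S$ and $\delta_S$ for its indicator function. The conjugate of $h$ relative to $S$ is $h_S^*(p)=\sup_{x\in S}\{p^Tx-h(x)\}$. The dual cone of $K$ is $K^*$. A function $f$ is $K$-increasing if $f(y)\le f(y')$ whenever $y'-y\in K$, and $F$ is $K$-convex if $\operatorname{epi}_KF=\{(x,y):x\in E,\ y-F(x)\in K\}$ is convex. The dimension of a convex set $S$ is that of its affine hull. Its polar and the cone over it are

$$S^\circ=\{p:p^Tx\le1\ \ \forall x\in S\},\qquad \widehat S=\{(\tau x,\tau):\tau\ge0,\ x\in S\}.$$

If $S$ is compact and $0\in\operatorname{int}S$, then $(\widehat S)^*$ is the cone over $-S^\circ$.

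We fix an o-minimal expansion of the real field, and *definable* always allows real parameters. The reader may take this to mean semialgebraic. The real exponential field is another choice, and it covers the exponential and power cones. A *disc* is a non-empty open disc in $\mathbb R^2$. We use three standard facts [8].

* A definable family of non-empty sets has a definable selection.
* For each $r$, a definable map on a disc is of class $C^r$ on a smaller disc.
* A definable set with empty interior is nowhere dense. By Baire's theorem, if countably many definable sets cover a disc, then one of them contains a disc.

**Definition 1.** Let $\mathcal A$ be a family of convex sets. A set is *representable over* $\mathcal A$ if it has the form
$$\{p:\exists y\ \ A_i(p,y)\in S_i,\ i=1,\dots,N\},$$
where $y$ is a finite-dimensional vector, the $A_i$ are affine maps and $S_i\in\mathcal A$. A function $h$ has a *finite formula over* $\mathcal A$ if, with a further affine function $A_0$,
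$$h(p)=\inf_y\{A_0(p,y):A_i(p,y)\in S_i,\ i=1,\dots,N\}\quad\forall p.$$
The formula is *exact* if the infimum is attained whenever it is finite.

A finite formula makes $\operatorname{dom}h$ representable, and an exact one makes $\operatorname{epi}h$ representable. The size and the coefficients of the formula may depend on $h$ in any way, but not on $p$.

**Definition 2.** The family $\mathcal L_m$ consists of the following sets and the cones over them:

(a) the cones of positive semidefinite matrices of all orders;

(b) the definable convex sets of dimension less than $m$;

(c) the definable open convex sets of any dimension;

(d) the epigraphs of definable strongly convex functions $\psi:O\to\mathbb R$, with $O$ open and convex of any dimension.

Strong convexity means that $\psi-c|\cdot|^2$ is convex for some $c>0$. Polyhedra, balls and second-order cones are representable over the sets in (a).

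### 2.2 An extremal polynomial

Let $\mathcal P$ be the cone of nonnegative polynomials in $z=(z_1,z_2)$. A non-zero $q\in\mathcal P$ is *extremal* if every polynomial $u$ with $0\le u\le q$ is a scalar multiple of $q$. A linear space of polynomials is *graded* if it is spanned by homogeneous ones. We denote by $W(q)$ the smallest graded space that contains $q$ and is closed under differentiation.

**Proposition 1.** *Let $m=12$ or $m\ge208$. There is an extremal $q\in\mathcal P$ that is not a sum of squares and satisfies $\dim W(q)=m+1$.*

**Proof.** We start from a dehomogenization of Motzkin's form,
$$R=z_1^4+z_1^2+z_2^6-3z_1^2z_2^2,$$
which is nonnegative by the arithmetic-geometric mean inequality. Its extremality is known ([7], [15]), and we recall the argument.

If $0\le u\le R$, the exponents of $u$ lie in the triangle with vertices $(2,0)$, $(4,0)$, $(0,6)$ (cf. [15]). Also, $u$ vanishes with its gradient at $(\pm1,\pm1)$. Split $u$ into four parts according to the parities of the exponents. Each part vanishes with its gradient at $(1,1)$, so its coefficients form an affine dependence among its exponents. Three of the parity classes have only two lattice points in the triangle, and these parts are zero. The fourth class consists of the four exponents of $R$, whose affine dependence is unique up to a factor. Hence $u\in\mathbb RR$.

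Now consider
$$q_{ij}=z_2^{2i}(z_1+z_2^j)^2R,\qquad i\ge0,\ j\ge6 .$$
Let $\ell$ be $z_2$ or $z_1+z_2^j$. These two functions form a polynomial coordinate system. So $0\le u\le\ell^2q'$ implies that $\ell^2$ divides $u$ and $0\le u/\ell^2\le q'$. It follows that $q_{ij}$ is extremal. Since $R(z_1,0)=z_1^2(z_1^2+1)$, neither $R$ nor $q_{ij}$ is a square. By extremality they are not sums of squares.

It remains to count dimensions. The homogeneous parts of $W(R)$ of degrees $6,\dots,0$ have dimensions $1,1,2,3,3,2,1$. Thus $\dim W(R)=13$.

Put $e=2i+2j$, $W_1=W(z_2^eR)$ and $g=z_1^4z_2^e-3z_1^2z_2^{e+2}$. In degrees $e+6$ and $e+5$ the space $W_1$ is spanned by the power of $z_2$. In degrees $e+4$, $e+3$ and $e+2$, a basis consists of the power of $z_2$ and, respectively,
$$\{g\},\qquad\{\partial_1g,\ \partial_2g\},\qquad\{\partial_1\partial_2g,\ z_1^2z_2^e,\ z_1^4z_2^{e-2}\}.$$
Further differentiation gives exactly the span of the $5e$ monomials $z_1^az_2^b$ with $a\le4$ and $a+b\le e+1$. So $\dim W_1=5e+11$.

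All terms of $z_2^eR$ have degree at least $e+2$, while $q_{ij}-z_2^eR$ has degree $2i+j+7\le e+1$. Hence $W_1\subseteq W(q_{ij})$. The only monomials of $q_{ij}-z_2^eR$ outside $W_1$ are $z_1^5z_2^{2i+j}$ and $z_1^6z_2^{2i}$, and their degrees differ. With their derivatives they add $(2i+j+1)+(2i+1)$ dimensions. Therefore
$$\dim W(q_{ij})-1=14i+11(j-6)+78 .$$
Every integer from $130$ on is a nonnegative integer combination of $14$ and $11$, so every $m\ge208$ occurs. □

From now on we fix such $m$ and $q$ and write $W=W(q)$.

### 2.3 Stable sets

A *test cone* is a closed convex cone $T\subseteq\mathcal P$ of polynomials of bounded degree such that $q\notin T$. The sums of squares of degree at most $2N$ form a test cone, denoted $\Sigma_{2N}$. A *rule* is a functional
$$\Lambda(u)=\sum_jw_ju(a_j)$$
with finitely many nodes $a_j\in\mathbb R^2$ and real weights, possibly negative, of sum one. It is *positive on* $T$ if $\Lambda(u)>0$ for all $u\in T\setminus\{0\}$.

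**Proposition 2.** *A finite sum of test cones is a test cone. For every test cone $T$ there is a rule $\Lambda$, positive on $T$, with $\Lambda(q)<0$.*

**Proof.** The nonnegative polynomials of degree at most $N$ form a pointed closed cone, so a finite sum of closed convex subcones is closed. If the sum contained $q$, then by extremality one summand would contain a positive multiple of $q$.

For the second assertion we may therefore assume $1\in T$. Work in the space of polynomials of degree at most $N$, with $N$ large. Separation gives a functional that is nonnegative on $T$ and negative at $q$. Add a small positive multiple of the integral over $[0,1]^2$ and divide by the value at $1$. The result is a rule, because the point evaluations span the dual space. □

Let $\Lambda$ be a rule positive on $T$. Let $w_j(\varepsilon)$ be any weights of sum one with $w_j(\varepsilon)\to w_j$ as $\varepsilon\downarrow0$. We call the family of operators
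$$\Lambda_\varepsilon\varphi=\sum_jw_j(\varepsilon)\,\varphi(s+\varepsilon a_j)$$
a *$T$-average at* $s\in\mathbb R^2$. These operators commute with affine maps applied to the values of $\varphi$.

**Definition 3.** A definable convex set $S$ is *stable* if, for every definable map $\varphi$ from a disc into $S$, there is a smaller disc $\Omega$ with the following property. For each $s\in\Omega$ there is a test cone $T$ such that every $T$-average at $s$ satisfies $\Lambda_\varepsilon\varphi\in S$ for all sufficiently small $\varepsilon>0$.

**Proposition 3.** *The following sets are stable:*

*(a) a set representable over stable sets;*

*(b) a definable convex set that is a countable union of stable sets;*

*(c) the cone over a stable set.*

**Proof.** (a) Let $\varphi$ take values in a set represented as in Definition 1. Select a definable map $y$ with $A_i(\varphi,y)\in S_i$ for all $i$. Apply Definition 3 to these $N$ maps in turn, shrinking the disc each time. At a point $s$ of the last disc, let $T$ be the sum of the $N$ test cones. Every $T$-average at $s$ then satisfies $A_i(\Lambda_\varepsilon\varphi,\Lambda_\varepsilon y)\in S_i$ for all $i$ and small $\varepsilon$.

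(b) On a smaller disc, $\varphi$ takes its values in one member of the union.

(c) The set $\{0\}$ is stable, so by (b) it suffices to treat the part of $\widehat S$ where $\tau>0$. Write $\varphi=(\tau\xi,\tau)$ with $\xi$ taking values in $S$, and shrink the disc so that $\tau$ is continuous. The weights
$$w_j'(\varepsilon)=\frac{w_j(\varepsilon)\,\tau(s+\varepsilon a_j)}{\Lambda_\varepsilon\tau}$$
have sum one and tend to $w_j$. They define another $T$-average $\Lambda'_\varepsilon$, and $\Lambda_\varepsilon\varphi=(\Lambda_\varepsilon\tau)\,(\Lambda'_\varepsilon\xi,1)$. Since $\Lambda_\varepsilon\tau\to\tau(s)>0$, the stability of $S$ applied to $\xi$ gives the claim. □

Next we describe a finite-dimensional function space near a generic point. The closedness under differentiation below is a classical property of higher fundamental forms (cf. [10]). We prove the version we need.

**Proposition 4.** *Let $V$ be a finite-dimensional space of definable functions on a disc. There is a smaller disc $\Omega$ such that, for every $s\in\Omega$, the space $V|_\Omega$ has a basis $v_1,\dots,v_l$ with*
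$$\lim_{\varepsilon\downarrow0}\varepsilon^{-d_i}v_i(s+\varepsilon a)=h_i(a)\quad\forall a\in\mathbb R^2.\tag{2}$$
*Here the $h_i$ are linearly independent homogeneous polynomials of degrees $d_i$, and their span is closed under differentiation. If $1\in V$, one can take $v_1=h_1=1$.*

**Proof.** Let $\nu=\dim V$ and shrink the disc so that all members of $V$ are $C^{\nu+1}$. For $0\le j\le\nu+1$ put
$$V_j(s)=\{v\in V:\partial^\alpha v(s)=0\text{ for }|\alpha|<j\}.$$
On a smaller disc $\Omega$ these spaces have constant dimensions. Being kernels of $C^1$ matrices of constant rank, they form $C^1$ subbundles of $\Omega\times V$. For $v\in V_j(s)$ let $[v]_j$ be its Taylor form of degree $j$ at $s$.

Let $j\ge1$, let $s\mapsto v_s$ be a local $C^1$ section of $V_j$, and put $\dot v=\partial v_s/\partial s_k\in V$. Differentiating the identity $(\partial^\alpha v_s)(s)=0$ gives
$$\partial^\alpha\dot v(s)=-\partial^\alpha\partial_kv_s(s),\qquad|\alpha|<j.$$
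Consequently
$$\dot v\in V_{j-1}(s),\qquad[\dot v]_{j-1}=-\partial_k[v_s]_j.\tag{3}$$

For dimensional reasons $V_r=V_{r+1}$ for some $r\le\nu$. By (3), the derivatives of sections of $V_{r+1}$ lie in $V_{r+1}$, so this subspace does not depend on $s$. It therefore consists exactly of the functions that vanish on $\Omega$.

For each $j<r$ choose representatives of a basis of $V_j(s)/V_{j+1}(s)$, taking the function $1$ for $j=0$ if $1\in V$. Together they form a basis of $V|_\Omega$. Their leading Taylor forms $h_i$ are linearly independent and satisfy (2). Every element of $V_j(s)$ extends to a local section, so (3) shows that the span of the $h_i$ is closed under differentiation. □

**Theorem 1.** *Every set in $\mathcal L_m$ is stable.*

**Proof.** By Proposition 3(c) it suffices to treat the four types of sets $S$ in Definition 2. Let $\varphi$ be a definable map from a disc into $S$.

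(a) Apply Proposition 4 to the space $V$ spanned by the entries of $\varphi^{1/2}$. At $s\in\Omega$ take $T=\Sigma_{2N}$ with $N\ge d_i$ for all $i$. By (2), the matrix
$$\big(\varepsilon^{-d_i-d_k}\Lambda_\varepsilon(v_iv_k)\big)_{i,k}$$
tends to $(\Lambda(h_ih_k))_{i,k}$, which is positive definite. Thus, for small $\varepsilon$, we have $\Lambda_\varepsilon(v^2)\ge0$ simultaneously for all $v\in V$. For every vector $c$, the function $c^T\varphi c=|\varphi^{1/2}c|^2$ is a sum of squares of members of $V$. Hence $\Lambda_\varepsilon\varphi$ is positive semidefinite.

(b) Apply Proposition 4, with $v_1=1$, to $V=\{\ell\circ\varphi:\ell\text{ affine}\}$. Fix $s\in\Omega$ and let $H$ be the span of the $h_i$. This space is graded and closed under differentiation, and
$$\dim H\le\dim S+1\le m<\dim W.$$
Hence $q\notin H$, and $T=H\cap\mathcal P$ is a test cone. If $l=1$, then $\varphi$ is constant on $\Omega$ and there is nothing to prove. Otherwise put $h=(h_2,\dots,h_l)$ and consider a $T$-average at $s$.

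The point $\Lambda(h)$ lies in the interior of the convex hull of $h(\mathbb R^2)$ in $\mathbb R^{l-1}$. If it did not, a non-constant affine function $\ell$ would be nonnegative on $h(\mathbb R^2)$ and nonpositive at $\Lambda(h)$. Then $\ell\circ h\in T\setminus\{0\}$ and $\Lambda(\ell\circ h)\le0$, a contradiction.

So $\Lambda(h)$ is interior to the convex hull of finitely many points $h(b_k)$. This property survives small perturbations of all the points involved. By (2), for small $\varepsilon$ there are $\lambda_k\ge0$ of sum one with
$$\Lambda_\varepsilon v_i=\sum_k\lambda_kv_i(s+\varepsilon b_k),\qquad i=1,\dots,l.$$
Therefore $\Lambda_\varepsilon\varphi=\sum_k\lambda_k\varphi(s+\varepsilon b_k)$, which belongs to $S$ by convexity.

(c) On a smaller disc $\varphi$ is continuous, and there $\Lambda_\varepsilon\varphi\to\varphi(s)\in S$.

(d) Write $\varphi=(u,\psi\circ u+\rho)$ with $\rho\ge0$. By (a), we can shrink the disc and choose the test cones so that $\Lambda_\varepsilon\rho\ge0$ for small $\varepsilon$. We add $\Sigma_2$ to each test cone. It remains to prove $\Lambda_\varepsilon(\psi\circ u)\ge\psi(\Lambda_\varepsilon u)$. After shrinking again, $u$ and $\psi\circ u$ are $C^3$, and either $u$ is constant or its Jacobian $J$ vanishes nowhere. The first case is trivial. In the second, put
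$$\mu_\varepsilon=\sum_jw_j(\varepsilon)a_j,\qquad\Gamma_\varepsilon=\sum_jw_j(\varepsilon)(a_j-\mu_\varepsilon)(a_j-\mu_\varepsilon)^T.$$
Since $\Lambda$ is positive on $\Sigma_2$, the matrices $\Gamma_\varepsilon$ have a positive definite limit.

Let $M_\varepsilon$ be the ordinary mean over the four points $s+\varepsilon(\mu_\varepsilon\pm\sqrt2\,\Gamma_\varepsilon^{1/2}e_k)$, where $e_1,e_2$ are the unit vectors. It agrees with $\Lambda_\varepsilon$ on polynomials of degree at most two. On a $C^3$ function the two therefore differ by $O(\varepsilon^3)$. The function $\psi$ is Lipschitz near $u(s)$, and Jensen's inequality for $\psi-c|\cdot|^2$ yields
$$\begin{aligned}\Lambda_\varepsilon(\psi\circ u)-\psi(\Lambda_\varepsilon u)&=M_\varepsilon(\psi\circ u)-\psi(M_\varepsilon u)+O(\varepsilon^3)\\&\ge c\big(M_\varepsilon|u|^2-|M_\varepsilon u|^2\big)+O(\varepsilon^3)\\&=c\,\varepsilon^2\operatorname{tr}\big(J(s)\Gamma_\varepsilon J(s)^T\big)+O(\varepsilon^3).\end{aligned}$$
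The last expression is positive for small $\varepsilon$. □

### 2.4 A stable convex body whose polar is not stable

We need a theorem of Scheiderer on ternary forms [17], which reads as follows after dehomogenization: *for every $u\in\mathcal P$ there is an integer $N\ge0$ such that $(1+|z|^2)^Nu$ is a sum of squares of polynomials.*

**Theorem 2.** *Let $m=12$ or $m\ge208$. There is a compact convex semialgebraic set $Q\subseteq\mathbb R^m$ with $0\in\operatorname{int}Q$ such that $Q$ is stable and $Q^\circ$ is not. In particular, $Q^\circ$ is not representable over $\mathcal L_m\cup\{\widehat Q\}$.*

**Proof.** Put $P=W\cap\mathcal P$. The polynomials
$$q_{s,\varepsilon}(z)=q\big((z-s)/\varepsilon\big),\qquad s\in\mathbb R^2,\ \varepsilon>0,$$
lie in $P$, because $W$ is invariant under translations and dilations. Their span has the same invariance, so it is graded and closed under differentiation, and hence equals $W$. Thus the base $\{u\in P:\int_{[0,1]^2}u=1\}$ is a compact convex semialgebraic set of dimension $m$. In suitable affine coordinates it becomes a set $Q\subseteq\mathbb R^m$ with $0\in\operatorname{int}Q$. Then $P$ is linearly isomorphic to $\widehat Q$, and $P^*$ to the cone over $Q^\circ$.

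For fixed $N$, the set of $u\in W$ for which $(1+|z|^2)^Nu$ is a sum of squares is representable over a semidefinite cone, by means of a Gram matrix. By Scheiderer's theorem the union of these sets is $P$. Theorem 1 and Proposition 3 show that $P$ and $Q$ are stable.

Suppose that $P^*$ is stable, and let $\varphi(z)\in P^*$ be evaluation at $z$. Take a point $s$ and a test cone $T$ as in Definition 3. Take the rule $\Lambda$ from Proposition 2 and keep its weights constant. For every $\varepsilon>0$,
$$\langle\Lambda_\varepsilon\varphi,q_{s,\varepsilon}\rangle=\sum_jw_j\,q_{s,\varepsilon}(s+\varepsilon a_j)=\Lambda(q)<0 .$$
So $\Lambda_\varepsilon\varphi\notin P^*$, a contradiction. By Proposition 3, $Q^\circ$ is not stable either. The last assertion follows from Theorem 1 and Proposition 3. □

*Remark 1.* For these $m$, the class of sets representable by linear matrix inequalities together with convex semialgebraic sets of dimension at most $m$ is thus strictly larger than the corresponding class for $m-1$. In particular, no finite list of convex semialgebraic cones, added to the semidefinite ones, represents all convex semialgebraic sets.

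## 3 A cone constrained problem with no finite exact dual

We now realize $Q$ as a face of a body whose polar is stable. Rescale $Q$ so that $|x|\le1/2$ on $Q$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^{m+1}$, and let $C$ be the cone over $(Q\times\{1\})+\mathbb B$, that is,
$$C=\big\{(x,t,\tau)\in\mathbb R^m\times\mathbb R\times\mathbb R:\ \tau\ge0,\ d(x,\tau Q)^2+t^2\le2t\tau\big\}.$$
This is a pointed closed convex semialgebraic cone with non-empty interior. If $\gamma(x)=\max_{p\in Q^\circ}p^Tx$ denotes the gauge of $Q$, then
$$Z:=C\cap\{t=0\}=\{(x,0,\tau):\gamma(x)\le\tau\}.\tag{4}$$

**Proposition 5.** *The cones $C$ and $C^*$ are stable, and $Z^*$ is not.*

**Proof.** The body $B=(Q\times\{0\})+\mathbb B$ is representable over $Q$ and a ball, so it is stable. The cone $C$ is linearly isomorphic to $\widehat B$, and $C^*$ to the cone over $B^\circ$. For the first assertion it remains to show that $B^\circ$ is stable.

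A vector $p$ lies in $B^\circ$ if and only if $|p|\le1-b^Tp$ for all $b\in Q\times\{0\}$. As $|b|\le1/2$, the inequality $|p|\le b^Tp-1$ never holds, so squaring gives an equivalent condition. Hence
$$B^\circ=\{p:\psi(p)\le1\},\qquad\psi(p)=\max_{b\in Q\times\{0\}}\big\{|p|^2-(b^Tp)^2+2b^Tp\big\}.$$
The function $\psi$ is semialgebraic and $\psi-\frac34|\cdot|^2$ is convex. So $B^\circ$ is stable by Theorem 1 and Proposition 3(a).

Finally, $Q^\circ=\{p:(-p,0,1)\in Z^*\}$ by (4). Thus $Z^*$ is not stable. □

For $c\in\mathbb R^{m+2}$ consider the primal problem
$$(P_c)\qquad\inf_{\substack{\xi=(x,t,\tau)\in C,\\ t=0}}c^T\xi .$$
It is always feasible. Its optimal value $v(P_c)$ is $0$ for $c\in Z^*$ and $-\infty$ otherwise. By a *finite dual over* $\mathcal A$ we mean a problem
$$(D_c)\qquad\sup_y\{A_0(c,y):A_i(c,y)\in S_i,\ i=1,\dots,N\},$$
with affine maps $A_i$ and sets $S_i\in\mathcal A$, that satisfies weak duality $v(D_c)\le v(P_c)$ for all $c$. The Lagrange dual has this form over $C^*$. For semidefinite programs, Ramana's dual has this form over semidefinite cones.

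**Theorem 3.** *Let $m=12$ or $m\ge208$. For every finite dual over $\mathcal L_m\cup\{C,C^*\}$ there is a vector $c$ such that $v(P_c)=0$ and $(D_c)$ is infeasible.*

**Proof.** The set of all $c$ for which $(D_c)$ is feasible is representable over stable sets, hence stable. By weak duality it is contained in $Z^*$. By Proposition 5 it is not all of $Z^*$. □

*Remark 2.* Example 1 of [4] shows that a duality gap may appear when the relative interior of the constraint set is replaced by the set itself in the constraint qualification. The problem $(P_c)$ satisfies this relaxed condition, which for an equality constraint is just feasibility. Here the data are closed, and an infinite gap survives every finite enlargement of the dual over $\mathcal L_m\cup\{C,C^*\}$. For $m=12$ the cone lies in $\mathbb R^{14}$.

## 4 The conjugate function of a composition

### 4.1 Formulae without constraint qualification

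Let $K$, $E$, $f$, $F$ and $X$ be as in the introduction. The conjugates of the scalarizations of $F$ are described by the closed convex cone
$$\Delta_E=\{(p,\beta,r):\beta\in K^*,\ (\beta^TF)^*_E(p)\le r\},$$
and $\Delta_X$ is defined likewise. In these terms, (1) is an exact finite formula over $\operatorname{epi}f^*$ and $\Delta_X$.

Let $\mathcal D$ consist of the seven sets
$$E,\quad K,\quad K^*,\quad\operatorname{epi}f,\quad\operatorname{epi}f^*,\quad\operatorname{epi}_KF,\quad\Delta_E$$
and the closures of the cones over them. A formula over $\mathcal D$ may thus use the primal data, their conjugates, and the corresponding perspective and recession functions.

We call a non-empty set $S=\{x:Lx+b\in G\}$ a *slice* if $L$ is linear and $G$ is a closed stable cone. Then $S$ is stable, and so is
$$\operatorname{cl}\widehat S=\{(x,\tau):\tau\ge0,\ Lx+\tau b\in G\}.$$
Non-empty polyhedra and products of slices are slices. To see that all members of $\mathcal D$ are stable, it is enough to check that the seven sets above are slices.

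**Theorem 4.** *Let $m=12$ or $m\ge208$, and let $K=\{0\}$. There is a proper closed sublinear semialgebraic function $f$ on $\mathbb R^{m+1}$ with the following properties.*

*(a) For $n=m$ there is a linear map $F:\mathbb R^n\to\mathbb R^{m+1}$ such that $(f\circ F)^*$ has no finite formula over $\mathcal D\cup\mathcal L_n$.*

*(b) For $n=m-1$ there is an affine map $F:\mathbb R^n\to\mathbb R^{m+1}$ such that $(f\circ F)^*$ has no exact finite formula over $\mathcal D\cup\mathcal L_{n+1}$.*

*In both cases $f\circ F$ is finite everywhere, so that $X=E=\mathbb R^n$.*

**Proof.** Define
$$f(x,t)=\inf\{\tau:(x,t,\tau)\in C\}.$$
The cone $C$ is closed, contains $(0,0,1)$ and lies in $\{\tau\ge0\}$. Hence $\operatorname{epi}f=C$, and $f$ is proper, closed, sublinear and semialgebraic. Moreover,
$$\operatorname{epi}f^*=\{\beta:(-\beta,1)\in C^*\}\times[0,+\infty).$$
Both epigraphs are slices by Proposition 5. For affine $F$ on $E=\mathbb R^n$ the other five sets are polyhedra. So all members of $\mathcal D\cup\mathcal L_m$ are stable, as is every set representable over them. By (4), $f(x,0)=\gamma(x)$ is finite for all $x$.

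(a) Take $F(x)=(x,0)$. Then $(f\circ F)^*=\gamma^*=\delta_{Q^\circ}$. A finite formula would make its domain $Q^\circ$ stable, contrary to Theorem 2.

(b) For $\sigma\in\{-1,1\}$ and $x,p\in\mathbb R^{m-1}$ put
$$F_\sigma(x)=(x,\sigma,0),\qquad h_\sigma(p)=\inf\{-\sigma\rho:(p,\rho)\in Q^\circ\}.$$
As $Q^\circ$ is compact and convex, $h_\sigma$ is proper, closed and convex. Its conjugate is $\gamma(\cdot,\sigma)=f\circ F_\sigma$, so $(f\circ F_\sigma)^*=h_\sigma$. Furthermore,
$$Q^\circ=\{(p,\rho):h_{-1}(p)\le\rho,\ h_1(p)\le-\rho\}.$$
Hence $\operatorname{epi}h_\sigma$ is not stable for at least one $\sigma$. For $F=F_\sigma$ there is no exact finite formula. □

*Remark 3.* The bound in (b) cannot be raised by any choice of definable data, because $\operatorname{epi}(f\circ F)^*_E$ has dimension at most $n+1$ and gives an exact formula by itself. In (a), the single $n$-dimensional set $Q^\circ$ suffices. Adding dummy variables to the example with $m=12$ shows that, for every $n\ge12$, a finite formula over $\mathcal D\cup\mathcal L_{12}$ may fail to exist.

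### 4.2 The role of the relative conjugate

Formula (1) uses conjugates relative to $X$, a set that depends on both $f$ and $F$. One would prefer conjugates relative to $E$, which depend on $F$ alone. By [6, Theorem 12], $X$ can be replaced by $E$ if $F(\operatorname{ri}E)$ meets $\operatorname{ri}(\operatorname{dom}f-K)$. Under $(CQ)$ alone, even a longer formula need not achieve this.

**Theorem 5.** *Let $n=14$ or $n\ge210$, and let $K=\{0\}\subseteq\mathbb R$ and $f=\delta_{\{0\}}$. There are a closed convex semialgebraic cone $E\subseteq\mathbb R^n$ and a linear function $F:E\to\mathbb R$ such that $(CQ)$ holds, but $(f\circ F)^*_E$ has no finite formula over $\mathcal D\cup\mathcal L_{n-2}$.*

**Proof.** Take $m=n-2$, $E=C$ and $F(\xi)=a^T\xi=t$, where $\xi=(x,t,\tau)$ and $a=(0,1,0)$. Then $X=Z$. Both sets in $(CQ)$ equal $\{0\}$, so $(CQ)$ holds. We have
$$\operatorname{epi}_KF=\{(\xi,a^T\xi):\xi\in C\},\qquad\Delta_E=\{(p,\beta,r):\beta a-p\in C^*,\ r\ge0\}.$$
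These two sets and $E$ are slices, and the other four are polyhedra. On the other hand, $(f\circ F)^*_E=\delta_{-Z^*}$, and its domain is not stable by Proposition 5. □

We end with the case of an ordinary convex program having one differentiable inequality constraint.

*Example 1.* Let $m=12$ or $m\ge208$. Take $E=\mathbb R^{m+2}$, $K=[0,+\infty)$, $f=\delta_{(-\infty,0]}$ and
$$F(\xi)=d(\xi,C)^2+(a^T\xi)^2,$$
with $a$ as above. The function $F$ is convex and semialgebraic and has a Lipschitz gradient. Its epigraph is the section at $\theta=1$ of the closed cone
$$\{(\xi,r,\theta):r,\theta\ge0,\ \exists\zeta\in C\ \ |\xi-\zeta|^2+(a^T\xi)^2\le r\theta\}.$$
The conjugate of $d(\cdot,C)^2$ is $\frac14|\cdot|^2+\delta_{-C^*}$. The sum rule for finite convex functions then gives
$$\Delta_E=\{(p,\beta,r):\beta,r\ge0,\ \exists u\in-C^*\ \exists\lambda\in\mathbb R\ \ p=u+\lambda a,\ |u|^2+\lambda^2\le4\beta r\},$$
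including the case $\beta=0$. Both cones are representable over $C$, $C^*$ and second-order cones, so all members of $\mathcal D$ are stable. Since $f\circ F=\delta_Z$, its conjugate $\delta_{-Z^*}$ has no finite formula over $\mathcal D\cup\mathcal L_m$.

## 5 Conclusions

We have asked whether the constraint qualification in the conjugate formula for composed convex functions can be traded for additional multipliers and constraints. For finite formulae with affine substitutions and definable auxiliary sets it cannot, even when the data are closed and semialgebraic and all linear matrix inequalities are available. For $n=11$ and $n\ge207$, an exact formula may require an auxiliary set of the same dimension as the epigraph it is meant to describe. The same construction gives a cone with no exact dual of Ramana's type over itself, its dual cone and the semidefinite cones. It also shows that the relative conjugate in the formula of [4] is essential.

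We have not determined the least dimension in which these effects occur. The proof uses the generic smoothness of definable maps, so it does not cover arbitrary non-definable auxiliary sets.
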